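# Cooperative Convex Optimization with Asymmetric Link Failures: Storage Lower Bounds at Bottleneck Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast distributed algorithms for minimizing a sum of private convex costs tolerate asymmetric link failures by keeping a record for each link. We prove that bottleneck nodes need such records, already for quadratic costs.

Our first bounds hold for arbitrary algorithms in which a node transmits from its stored state at most once per time slot. Let packets arrive independently with a fixed probability $p<1$, and let the center of a star with $d$ leaves store $B$ bits. For binary data, the least worst-case mean squared error at the center after $T$ slots is $(1+o(1))(1-p)/(4pdT)$, provided that $B\ge\log_2(2dT+1)$ and $TB^2=o(d)$. Plain averaging of the received packets attains this error. In the same range, no algorithm can remove the bias caused by an uncertainty of at most $1/(TB)$ in the link probabilities. An exact solution needs $TB=\Omega(d)$, which is tight up to logarithmic factors. With symmetric failures, $O(\log d)$ bits and slots suffice.

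For linear algorithms with constant or periodic coefficients, we determine the storage needed for exact convergence on every connected graph, to within three vectors per node. It is the largest ratio of the number of components left by deleting a set of nodes to the size of that set.

**Keywords:** Distributed optimization, link failures, gossip communication, storage, lower bounds

## I. Introduction

In a wireless network, a packet can be lost in one direction while the reverse link works, so the sender cannot tell what its neighbor has heard. We study what this costs when $N$ nodes cooperate to solve

$$\text{minimize}\ \ \sum_{i=1}^N f_i(x)\qquad\text{subject to}\ \ x\in\mathcal X_i,\quad i=1,\dots,N, \tag{1}$$

where only node $i$ knows the convex function $f_i$ and the closed convex set $\mathcal X_i\subseteq\mathbb R^m$.

Jakovetić, Xavier, and Moura [1] proposed three augmented Lagrangian algorithms for (1). **AL–G** and **AL–MG** are designed for asymmetric link failures and store several vectors *per link*. **AL–BG** stores one dual vector *per node*, but assumes reliable links. Can some algorithm combine small storage, resilience to asymmetric failures, and fast convergence?

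We answer this negatively at nodes through which many otherwise separate parts of the network communicate. Examples are fusion centers and high-degree nodes of trees. For a node that joins $d$ such parts, by one link each, the results are as follows.

1. *Arbitrary algorithms.* Suppose that the node stores $B$ bits and transmits once per slot. Its mean squared error cannot decay faster than $1/T$ until $T$ is of order $d/B^2$, and it cannot find the solution until $T$ is of order $d/B$ (Theorem 4). On a star, the constant in the $1/T$ bound is exact. Slightly uncertain link probabilities add a bias (Theorem 5).
2. *Linear algorithms with constant or periodic coefficients.* The node must store $d$ full vectors in order to converge to the solution at all. This holds also with the per-link clocks of **AL–G**, and it extends to a characterization for every graph (Theorem 9).

The first result rests on one fact. To a node with little storage, one silent neighbor among $n$ looks the same as $n$ links that are each weaker by a factor $1-1/n$.

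**Comparison with existing work.** We review three groups of related results.

**Algorithms for unreliable networks.** Running sums [2], relaxed ADMM [3], ADMM-tracking [4], and self-healing methods [5] keep a variable for each incoming link. Additional memory is also the basis of the recent exact method [6] for time-varying broadcast networks. References [7], [8] quantify the error of particular algorithms that keep no such variables. These works do not show that the storage is necessary.

**Lower bounds in networks.** Oracle bounds such as [9] allow unlimited storage. Reference [10] proves impossibility results for anonymous deterministic nodes. References [11], [12] bound the cost of aggregation under worst-case directed topologies and adversarial crashes, respectively. In our model the graph is known, nodes have identifiers, and failures are independent and random.

**Time–space tradeoffs.** The closest work is on the random-query model of Raz and Zhan [13]. There, Dinur [14] proved that computing the parity or majority of $d$ bits from uniformly random queries requires queries $\times$ space $=\widetilde\Omega(d^2)$. The exactness threshold in Theorem 4–3 should be regarded as a network version of his theorem. Tradeoffs for other statistics of random streams appear in [15]. To our knowledge, the error bounds in Theorems 4–1, 4–2, and 5, and the characterization in Theorem 9, are new.

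We borrow several proof ideas. Dividing a message's information among independent coordinates is standard, e.g., [16]. Related martingale arguments appear in [17]. Summing an information inequality over a parameter range follows [18]. The dimension count in Theorem 9 is in the spirit of the theory of message spaces [19].

**Paper organization.** Section II gives the model. Section III presents an algorithm that supplies the upper bounds. Section IV proves the lower bounds for arbitrary algorithms. Section V treats Poisson clocks and linear algorithms. Section VI applies the results to stars and trees, and Section VII concludes. The Appendix proves the result on Poisson clocks.

## II. Problem model

**Network model.** The supergraph $G$ is simple, undirected, and connected. It has $N\ge2$ nodes, diameter $D$, and maximum degree $\Delta$. Each edge gives two arcs.

*Definition 1 (Bottleneck).* A set $S$ of $h$ nodes is an $(h,d)$-bottleneck if $G-S$ has distinct components $C_1,\dots,C_d$ such that each node of $S$ has at most one neighbor in each $C_a$.

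In a tree, every node of degree $d$ is a $(1,d)$-bottleneck.

**Optimization model.** Our lower bounds use only the instances

$$f_i(x)=\tfrac12\|x-c_i\|^2,\qquad \mathcal X_i=\mathbb R^m, \tag{2}$$

so they apply to every problem class that contains them. The solution is $x^\star=\frac1N\sum_i c_i$, and the optimality gap of $\hat x$ is $\frac N2\|\hat x-x^\star\|^2$. Except in subsection V-B, the data are *binary*: $m=1$ and $c_i\in\{0,1\}$.

**Time slotting and storage.** In each slot, every node computes from its state at most one packet for each neighbor. It then computes a new state from its old state and the delivered packets, whose senders it knows. Its estimate is a function of its state.

These maps are arbitrary. They, and the initial state, may depend on $G$, the node's identity and datum, the slot number, and a random string shared by all nodes. A node *stores $B$ bits* if its state at the end of each slot lies in a set of at most $2^B$ elements.

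The model permits coding, sequence numbers, random sleeping, and acknowledgments computed from the stored state. It does not provide a free acknowledgment of each packet.

**Random link failures.** Arc $(i,j)$ delivers in slot $t$ if $\xi_{ij}(t)=1$, which has probability $\pi_{ij}>0$. Failures are *asymmetric* if all the $\xi_{ij}(t)$ are independent. They are *symmetric* if $\xi_{ij}(t)=\xi_{ji}(t)$, with independence across edges and slots.

## III. F–AG algorithm (flagged aggregation)

This section shows what small storage can achieve. Each node has a register of $w=\lceil\log_2(N+1)\rceil$ bits, initially holding $c_i$, and $b\ge1$ flag bits. For $0<\delta<1$, group the slots into phases of length

$$\lambda=\Big\lceil \ln(2N/\delta)\big/\min_{(i,j)}\pi_{ij}\Big\rceil .$$

Fix a breadth-first spanning tree, and rank the children of each node by decreasing subtree size. (Schedules of this kind are familiar from telephone broadcasting; see [20].) Set $\varphi(\text{root})=0$. For a child $i$ of rank $j$, set $\varphi(i)=\varphi(\text{parent})+\lceil j/b\rceil$. Let $\Phi=\max_i\varphi(i)$.

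**Algorithm 1 (F–AG).**

1. Each non-root node $i$ sends its register to its parent in every slot of phase $\Phi+1-\varphi(i)$.
2. In each phase, a parent adds to its register the first packet delivered from each sending child, and sets that child's flag. It clears the flags when the phase ends.
3. In $D$ further phases, the root's register is copied down the tree, one level per phase. Each node outputs its register divided by $N$.

*Theorem 2.* For binary data, each of the following makes all nodes output $x^\star$ with probability at least $1-\delta$.

1. With asymmetric failures, **F–AG** does so with $w+b$ bits and at most $\big(2D+(\Delta/b)\log_2N\big)\lambda$ slots.
2. With symmetric failures, a variant does so with $w+1$ bits and $2D\lambda$ slots.

*Proof.* Children send before their parent does, and at most $b$ siblings share a phase. The output is therefore correct if each of the $2(N-1)$ tree arcs delivers at least once in its phase. This fails with probability at most $\delta$.

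A child of rank $j\ge2$ has at most half of its parent's subtree, so a path from the root meets at most $\log_2N$ such children. Since $\lceil j/b\rceil\le1+(j-1)/b$, we get $\Phi\le D+(\Delta/b)\log_2N$.

With symmetric failures, let all nodes of a level send in the same phase, deepest level first, while their parents send beacons. A child stops once it hears the beacon. By symmetry, exactly one of its packets has then been delivered, so the parent adds everything it receives. The same union bound applies. ∎

## IV. Lower bounds for arbitrary algorithms

**Assumptions and statement of the results.**

*Assumption 3.* Failures are asymmetric, $S$ is an $(h,d)$-bottleneck, and each node of $S$ stores $B\ge1$ bits. The estimate $\hat x$ is produced after $T\ge1$ slots by a node outside $C_1\cup\dots\cup C_d$. We write $K=hT$.

Nodes outside $S$ have unlimited storage. In the first theorem, the algorithm may know the link probabilities.

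*Theorem 4.* Let Assumption 3 hold, let $\pi_{ij}=p\in(0,1)$ on all arcs, and put $q=1-p$. Every algorithm satisfies the following, where maxima are over binary data.

1. If $KB\le q^2d/42$, then
$$\max_c\ \mathrm E(\hat x-x^\star)^2\ \ge\ \frac1{(672N)^2}\,\min\Big\{\frac{qd}{pK},\ \Big(\frac{q^2d}{KB}\Big)^2\Big\}.$$
2. If $p$ is fixed and $KB^2/d\to0$, then
$$\max_c\ \mathrm E(\hat x-x^\star)^2\ \ge\ (1-o(1))\,\frac{qd}{4pKN^2}.$$
3. If $\hat x=x^\star$ with probability at least $2/3$ for all binary data, then $KB\ge q^2d/84$.

In the second theorem, it knows them only to within $u$.

*Theorem 5.* Let Assumption 3 hold, and let $300/d\le u\le1/(KB)$. For every algorithm, there are binary data and probabilities $\pi_{ij}\in[\frac12-u,\frac12+u]$, constant in time, for which

$$\mathrm{Prob}\Big(|\hat x-x^\star|\ge\frac{ud}{1200N}\Big)\ge\frac38 .$$

**Auxiliary lemmas.** Consider the following abstract process. The random variables $\omega_{s,a}$, $1\le s\le K$, $1\le a\le d$, are independent and take finitely many values. The value $0$, meaning "nothing delivered," has probability $q_{s,a}\ge q>0$. A transcript $\tau=(\tau_1,\dots,\tau_K)$ is generated by

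$$\tau_s=F_s(\tau_{<s};\,\omega_{s,1},\dots,\omega_{s,d}), \tag{3}$$

where each $F_s$ takes at most $2^B$ values.

Let $\mathrm E^a$ denote expectation when source $a$ is *silent*, that is, when $\omega_{s,a}$ is set to $0$ for all $s$. For a set $Z$ of $n$ sources, define

$$\eta_{s,a}=\frac{\mathbf 1\{\omega_{s,a}=0\}}{q_{s,a}}-1,\qquad M_Z=\frac1n\sum_{s=1}^K\sum_{a\in Z}\eta_{s,a}.$$

The $\eta_{s,a}$ are independent, with mean zero and variance at most $1/q$.

*Lemma 6 (Effect of a silent source).* For every function $g$ of $\tau$ with $|g|\le1$,

$$\Big|\frac1n\sum_{a\in Z}\mathrm E^a g-\mathrm Eg-\mathrm E[gM_Z]\Big|\le\frac{7KB}{nq^2}.$$

*Proof.* All sums over $a$ range over $Z$. Put $\alpha_{s,a}=\mathrm E[\eta_{s,a}\mid\tau_{\le s}]$. Then $\mathrm E[\alpha_{s,a}\mid\tau_{<s}]=0$. Given $\tau_{\le s}$, the rest of the transcript is independent of $\omega_{s,a}$, so $\mathrm E[g\eta_{s,a}]=\mathrm E[g\alpha_{s,a}]$.

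By Bayes' rule, setting $\omega_{s,a}=0$ multiplies the conditional probability of $\tau_s$ given $\tau_{<s}$ by $1+\alpha_{s,a}$. Hence $\mathrm E^ag=\mathrm E[g\Lambda_a(K)]$, where

$$\Lambda_a(s)=\prod_{r\le s}(1+\alpha_{r,a})$$

is a nonnegative martingale. It suffices to prove

$$\mathrm E\Big|\sum_a\Big(\Lambda_a(K)-1-\sum_s\alpha_{s,a}\Big)\Big|\le\frac{7KB}{q^2}. \tag{4}$$

We use two bounds on $\alpha$. First, the variables $\omega_{s,a}$ are independent given $\tau_{<s}$, so the mutual informations satisfy

$$\sum_aI(\omega_{s,a};\tau_s\mid\tau_{<s})\le H(\tau_s\mid\tau_{<s})\le B\ln2 .$$

The quantity $q_{s,a}\alpha_{s,a}$ is the posterior minus the prior probability of $\{\omega_{s,a}=0\}$. Pinsker's inequality therefore gives

$$\sum_a\mathrm E\,\alpha_{s,a}^2\le\beta:=\frac{B\ln2}{2q^2}. \tag{5}$$

Second, if the weights $y_a$ are functions of $\tau_{<s}$, then Jensen's inequality and independence give

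$$\mathrm E\Big(\sum_ay_a\alpha_{s,a}\Big)^2\le\mathrm E\Big(\sum_ay_a\eta_{s,a}\Big)^2\le\frac1q\sum_a\mathrm E\,y_a^2 . \tag{6}$$

The variance of $\Lambda_a$ can be exponential in $K$, so we stop it. Let $\sigma_a$ be the first $s$ with $\Lambda_a(s)>2$, or $\infty$ if there is none. Put $U_a(s)=\Lambda_a(s\wedge\sigma_a)-1$. The increments of this martingale are $\mathbf 1\{s\le\sigma_a\}\Lambda_a(s-1)\alpha_{s,a}$, which are at most $2|\alpha_{s,a}|$ in absolute value. By (5),

$$\sum_a\mathrm E\,U_a(s)^2\le4s\beta . \tag{7}$$

On $\{\sigma_a\le K\}$ we have $U_a(K)>1$, and so $\Lambda_a(\sigma_a)\le2U_a(K)^2$. Optional stopping and (7) give

$$\sum_a\mathrm E\,|\Lambda_a(K)-1-U_a(K)|\le2\sum_a\mathrm E\big[\Lambda_a(\sigma_a)\mathbf 1\{\sigma_a\le K\}\big]\le16K\beta . \tag{8}$$

The remaining part of the sum in (4) is

$$\sum_a\Big(U_a(K)-\sum_s\alpha_{s,a}\Big)=\sum_s\sum_ay_{s,a}\alpha_{s,a},\qquad y_{s,a}=\mathbf 1\{s\le\sigma_a\}\Lambda_a(s-1)-1 .$$

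If $s\le\sigma_a$, then $y_{s,a}=U_a(s-1)$. Otherwise $|y_{s,a}|=1<U_a(s-1)$. The terms for different $s$ are martingale differences. By (6) and (7), the second moment of the double sum is at most

$$\frac1q\sum_{s=1}^K4(s-1)\beta\le\frac{2K^2\beta}q .$$

Together with (8), this bounds the left side of (4) by $K\big(16\beta+\sqrt{2\beta/q}\,\big)\le7KB/q^2$. ∎

*Lemma 7 (A silent source looks like weaker links).* Suppose that $\omega_{s,a}$ is Bernoulli$(p)$ for all $s$ and all $a\in Z$, with $1-p\ge q$. Let $\mathrm E'$ denote expectation when these variables are Bernoulli$(p(1-1/n))$ instead. Then, for $|g|\le1$,

$$\Big|\frac1n\sum_{a\in Z}\mathrm E^ag-\mathrm E'g\Big|\le\frac{8KB}{nq^2}.$$

*Proof.* Put $v=\mathrm EM_Z^2=Kp/(n(1-p))\le KB/(nq^2)$. If $v>1$, the claim is trivial. The change of probabilities has density $\prod_{s}\prod_{a\in Z}(1+\eta_{s,a}/n)$. Expand it as $1+M_Z+R$. Distinct monomials in the $\eta_{s,a}$ are orthogonal, so $\mathrm ER^2\le e^v-1-v\le v^2$ for $v\le1$. Thus $|\mathrm E'g-\mathrm Eg-\mathrm E[gM_Z]|\le v$, and Lemma 6 completes the proof. ∎

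**Reduction to the abstract process.** Give one node in each component $C_a$ a bit $c_a$, and give all other nodes the datum $0$. Then $Nx^\star$ is the number $k$ of ones. Put $\hat k=N\hat x$.

Condition on the shared random string and on the outcomes of all arcs except those from $C_1\cup\dots\cup C_d$ into $S$. Number the pairs (slot $t$, node $j\in S$) by $s=1,\dots,K$, in order of time. Let $\tau_s$ be the state of $j$ after slot $t$. Let $\omega_{s,a}$ be the outcome in slot $t$ of the arc from $C_a$ to $j$. If there is no such arc, use an independent dummy variable with the same law as the other variables of source $a$.

Components of $G-S$ hear only from their own nodes and from $S$. Therefore the packets that $C_a$ sends in slot $t$ are functions of $c_a$ and the earlier states of $S$. This has three consequences.

- For each $c$, the transcript has the form (3).
- The estimate $\hat k$ is a function of $\tau$ alone.
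- If source $a$ is silent, the law of $\tau$ does not depend on $c_a$.

The lemmas hold under this conditioning, and we then average over it.

Consider two experiments. In the first, draw $c$ uniformly with $k$ ones and silence a uniformly chosen zero. In the second, draw $c$ uniformly with $k+1$ ones and silence a uniformly chosen one. Both give a uniform arrangement of $k$ ones, $d-k-1$ zeros, and one silent source. We call it the *intermediate arrangement*.

**Proof of Theorem 4.** Let $\mathrm E_k$ denote expectation when $c$ is uniform with $k$ ones. Let $M^0$ and $M^1$ be the variables $M_Z$ for the set of zeros and the set of ones. Given $c$, they are independent and have mean zero. Their variances are $Kp/(q(d-k))$ and $Kp/(qk)$.

Apply Lemma 6 to both descriptions of the intermediate arrangement. If $\min(d-k,k+1)\ge n$ and $g$ is a function of $\hat k$ with $|g|\le\gamma$, we obtain

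$$\Big|\mathrm E_{k+1}g-\mathrm E_kg-\mathrm E_k[gM^0]+\mathrm E_{k+1}[gM^1]\Big|\le\frac{14\gamma KB}{nq^2}. \tag{9}$$

*Parts 1 and 2.* Fix an integer $1\le L<d$, and set $n=(d-L)/2$ and $k_0=\lfloor n\rfloor$. Let $r^2=\max_c\mathrm E(\hat k-k)^2$. Clip $\hat k$ to $[k_0,k_0+L]$, which does not increase its error for $k$ in that interval.

Take $g=\hat k-k_0-L/2$, so that $\gamma=L/2$, and sum (9) over $k=k_0,\dots,k_0+L-1$. The first two terms telescope to

$$\mathrm E_{k_0+L}\,g-\mathrm E_{k_0}\,g\ge L-2r .$$

The other terms form $L+1$ groups $\mathrm E_k[g(M^0-M^1)]$, with one of $M^0,M^1$ absent at each endpoint. Since $M^0$ and $M^1$ have mean zero, we may replace $g$ by $\hat k-k$ in each group. By the Cauchy–Schwarz inequality, each group is at most $r\sqrt{2Kp/(qn)}$. Hence

$$r\ \ge\ \frac{L\big(1-7KBL/(nq^2)\big)}{2+(L+1)\sqrt{2Kp/(qn)}} . \tag{10}$$

For part 1, take $L=\lfloor q^2d/(42KB)\rfloor\ge q^2d/(84KB)$. Then $n\ge d/3$, and the numerator of (10) is at least $L/2$. Thus $r\ge\frac18\min\{L,\sqrt{qd/(6pK)}\}$, which proves the claim.

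For part 2, the hypothesis lets us choose $L$ with $L/\sqrt{d/K}\to\infty$ and $LKB/d\to0$. Then $L\to\infty$ and $n=(1-o(1))d/2$. Inequality (10) gives $r\ge(1-o(1))\sqrt{qd/(4pK)}$.

*Part 3.* Take $k=\lfloor d/2\rfloor$ and $n=d/2$. Let $g=1$ if $\hat k>k$, and $g=-1$ otherwise. Then $\mathrm E_{k+1}g-\mathrm E_kg\ge2/3$. Put $y=KB/(nq^2)$. The variances of the two variables $M^0,M^1$ in (9) are at most $y$, so

$$\tfrac23\le2\sqrt y+14y . \tag{11}$$

This forces $y\ge1/42$. ∎

**Proof of Theorem 5.** Put $L=\lfloor ud/300\rfloor\ge ud/600$ and $k_0=\lfloor(d-L)/2\rfloor$. For $k_0\le k\le k_0+L$, redefine $\mathrm E_k$ as follows. The data are uniform with $k$ ones. Arcs from $C_a$ into $S$ have probability $d/(4k)$ if $c_a=1$, and $d/(4(d-k))$ if $c_a=0$. All other arcs have probability $1/2$.

Both $k$ and $d-k$ are within $L$ of $d/2$. They are therefore at least $0.49d$, and all the probabilities are within $\min(u,0.01)$ of $1/2$.

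In the intermediate arrangement between $k$ and $k+1$, give the ones probability $d/(4k)$ and the zeros probability $d/(4(d-k-1))$. We apply Lemma 7 twice, with $q=0.49$.

- Let $Z$ consist of the zeros and the silent source. Their probability is multiplied by $(d-k-1)/(d-k)$, which yields $\mathrm E_k$.
- Let $Z$ consist of the ones and the silent source. Their probability is multiplied by $k/(k+1)$, which yields $\mathrm E_{k+1}$.

Thus, for $|g|\le1$,

$$|\mathrm E_{k+1}g-\mathrm E_kg|\le\frac{16KB}{0.49^3\,d}\le\frac{136KB}d .$$

Summing over the $L$ steps and using $uKB\le1$ gives $|\mathrm E_{k_0+L}\,g-\mathrm E_{k_0}\,g|<1/2$.

Let $g$ be the sign of $\hat k-k_0-L/2$. If $|\hat k-k|<L/2$ had probability above $5/8$ at both endpoints, this difference would exceed $1/2$. Hence, for some data and the associated probabilities, $|\hat k-k|\ge L/2\ge ud/1200$ with probability at least $3/8$. ∎

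## V. Variants: Poisson clocks and linear algorithms

### A. Poisson clocks

Consider the communication model of **AL–MG** in [1]. Each node has an independent Poisson clock of rate one. At a tick, it sends each neighbor a packet computed from its current state. Packets are delivered instantly, and independently with probability $p\in(0,1)$. The update maps are again arbitrary.

*Theorem 8.* In this model, let the center of a star with $d\ge2$ leaves store $B\ge1$ bits at all times. Suppose that it outputs $x^\star$ at time $T\ge1$ with probability at least $2/3$, for all binary data. Then

$$TB\ge d\,e^{-C\sqrt{\ln d}},$$

where $C$ depends only on $p$.

The proof is in the Appendix.

### B. Linear algorithms

Flags are not linear operations. We now show that linear algorithms need a vector where **F–AG** needs a bit, however long they run.

Consider (2) with arbitrary $c_i\in\mathbb R^m$. Node $i$ holds $v_i=(c_i,z_i)$, where $z_i\in\mathbb R^{s_i}$ is its storage. The initial $z_i$ is linear in $c_i$, and the node's estimate is a fixed linear function of $v_i$. We call the algorithm *linear* if each iteration leaves the data unchanged and has the form

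$$v\leftarrow\Big(A+\sum_{(i,j)}\xi_{ij}H_{ij}\Big)v . \tag{12}$$

Here $A$ is block diagonal with respect to the nodes. The matrix $H_{ij}$ reads only $v_i$ and $v_j$, and writes only $z_j$. The tuple $(A,\{H_{ij}\})$ is drawn from a finite set, with a law that depends only on the iteration number modulo a period $P$. These draws are independent of each other and of the failures. The algorithm is *exact* if, for all data, every node's estimate converges to $x^\star$ in probability.

On the costs (2), this form includes **AL–G** and **AL–MG** with a fixed penalty and a dual update after every fixed number of ticks. It also includes relaxed ADMM [3]. It excludes ratio consensus [2], whose weights depend on past losses.

Write $\mathrm{comp}(G-S)$ for the number of components of $G-S$, and define

$$\chi(G)=\max_{0<|S|<N}\frac{\mathrm{comp}(G-S)}{|S|}.$$

*Theorem 9.* Let failures be asymmetric, with $0<\pi_{ij}<1$ on all arcs.

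1. Every exact linear algorithm satisfies $\sum_{j\in S}s_j\ge m\cdot\mathrm{comp}(G-S)$ for every nonempty proper set $S$ of nodes. In particular, $\max_js_j\ge m\chi(G)$.
2. Some exact linear algorithm has $\max_js_j\le m(\lceil\chi(G)\rceil+2)$.

With symmetric failures, the usual iteration $x_j\leftarrow x_j+\frac1N\sum_i\xi_{ij}(x_i-x_j)$, started at $x_j=c_j$, is exact with one vector per node.

**Proof of Theorem 9–1.** Fix $S$ and a node $j_0\in S$. Let $e(v)$ be the estimate at $j_0$ minus the mean of the data in $v$. This is a linear function of $v$. Call an update *admissible* if it has positive probability. For every possible tuple, both $A$ and each $A+H_{ij}$ are admissible.

*Step 1: Restrictions of reachable states.* Let $R_t$ be the span of all states reachable, from any data, at iterations congruent to $t$ modulo $P$. Subscripts of $R_t$ and $W_t$ are read modulo $P$.

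A run started from any $v\in R_0$ has $e\to0$ in probability. For a reachable $v$, this follows by conditioning on a history that reaches it. It extends to the span by linearity.

The *restriction* of $v$ to a set of nodes is obtained by zeroing the blocks of all other nodes. We claim that $R_t$ is closed under restrictions. This holds for the span of the initial states. Suppose it holds for the span $Q$ of the states reachable at one iteration. The span at the next iteration is the sum of the spaces $AQ$ and $H_{ij}Q$, over all possible tuples. Each $A$ commutes with restrictions, and each $H_{ij}Q$ is supported on one node. The claim follows by induction.

*Step 2: States that stay correct.* Let $W_t\subseteq R_t$ be the subspace of states on which $e$ vanishes, and still vanishes after every finite admissible sequence of updates starting at phase $t$. Admissible updates map $W_t$ into $W_{t+1}$. Therefore so do $A$ and $H_{ij}$.

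We claim that every data vector $c$ occurs in some state of $W_0$. By finite dimensionality, $W_0$ is the common kernel in $R_0$ of finitely many maps $e\circ T_l$, where each $T_l$ is an admissible product of updates.

Run the algorithm with data $c$. The product $T_l$ follows iteration $nP$ with a fixed positive probability, independently of the state $v(nP)$. Exactness therefore implies $e(T_lv(nP))\to0$ in probability, for each $l$. Thus the distance from $v(nP)$ to $W_0$ tends to zero in probability. The data of $v(nP)$ always equal $c$, and the data vectors occurring in $W_0$ form a closed subspace. This proves the claim.

*Step 3: Isolating a component.* Let $v\in W_0$ vanish on $S$, and let $C$ be a component of $G-S$. We show that $\sum_{i\in C}c_i=0$.

Let $v^C$ be the restriction of $v$ to $C$. It lies in $R_0$ by Step 1. Let $u(t)$ be a run started from $v^C$. Let $\bar v(t)$ be the run started from $v$ with the same tuples, but with every packet lost. Then $\bar v(t)\in W_t$. Since each $A$ is block diagonal, $\bar v(t)$ vanishes on $S$, and $\bar v(t+1)^C=A\,\bar v(t)^C$.

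If both ends of an arc $(i,j)$ lie in $C\cup S$, then $H_{ij}\bar v(t)^C=H_{ij}\bar v(t)\in W_{t+1}$. Otherwise neither end lies in $C$, and $H_{ij}\bar v(t)^C=0$. Induction in (12) now gives

$$u(t)-\bar v(t)^C\in W_t\qquad\text{for all }t .$$

This difference has zero data and $e=0$, so its estimate at $j_0$ is zero. The state $\bar v(t)^C$ vanishes at $j_0$. Hence the estimate of $u(t)$ at $j_0$ is zero for all $t$. By Step 1, it converges to $\frac1N\sum_{i\in C}c_i$, so this sum is zero.

*Step 4: Counting dimensions.* Consider the subspace of $W_0$ where $c_j=0$ for all $j\in S$. By Step 2, the map $v\mapsto\big(\sum_{i\in C}c_i\big)_C$ sends it onto $\mathbb R^{m\cdot\mathrm{comp}(G-S)}$. By Step 3, the kernel of this map contains the kernel of $v\mapsto(z_j)_{j\in S}$. The latter map therefore has rank at least $m\cdot\mathrm{comp}(G-S)$. ∎

**Proof of Theorem 9–2.** Win's theorem [21] states the following. Let $k\ge3$ be an integer. If a connected graph satisfies $\mathrm{comp}(G-S)\le(k-2)|S|+2$ for every node set $S$, then it has a spanning tree of maximum degree at most $k$.

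Apply it with $k=\lceil\chi(G)\rceil+2$. Node $j$ stores a vector $z_{ji}$, initially zero, for each tree neighbor $i$. Whenever arc $(i,j)$ delivers, it sets $z_{ji}\leftarrow c_i+\sum_{l\ne j}z_{il}$. Its estimate is $(c_j+\sum_iz_{ji})/N$. This has the form (12).

By induction from the leaves, almost surely each $z_{ji}$ eventually equals the sum of the data on $i$'s side of the tree edge $\{i,j\}$. All estimates then equal $x^\star$. ∎

## VI. Examples

### A. Fusion center

Consider the estimate at the center of a star with $d$ leaves. The simplest algorithm keeps one counter $Y$. In each slot, it adds $2c_a-1$ for every leaf $a$ that it hears. It estimates the sum of the leaf data by $d/2+Y/(2pT)$.

*Corollary 10.* In the model of Section II, let failures be asymmetric and the data binary. Suppose that $B\ge\log_2(2dT+1)$ and $TB^2=o(d)$.

1. If all $\pi_{ij}$ equal a fixed known $p\in(0,1)$, the least worst-case mean squared error is $(1+o(1))(1-p)/(4pdT)$.
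2. If it is known only that $|\pi_{ij}-\frac12|\le u$, where $u\le1/(TB)$, the least worst-case root mean squared error is $\Theta\big(u+1/\sqrt{dT}\big)$.

The counter algorithm attains both.

*Proof.* In case 1, the counter estimate of the sum is unbiased, with variance $d(1-p)/(4pT)$. Theorem 4–2 matches this.

In case 2, the estimate with $p=1/2$ has bias at most $ud$ and variance at most $d/(4T)$. Theorems 4–2 and 5 match the two terms. If $u<300/d$, then $u=O(1/\sqrt{dT})$, and Theorem 4–2 alone suffices. ∎

**Remark.** Fix $p$. Suppose that an algorithm has mean squared error at most $C\theta^T$ on all stars, with $C$ and $\theta<1$ independent of $d$. After $O(\log d)$ slots, rounding its estimate gives $x^\star$ with probability at least $2/3$. Theorem 4–3 then gives $B=\Omega(d/\log d)$. A linear rate independent of $d$ thus requires storage nearly proportional to the degree.

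### B. Tree networks

*Corollary 11.* Let $G$ be a tree, let all $\pi_{ij}$ equal a fixed $p\in(0,1)$, and let each node store $B\ge2\lceil\log_2(N+1)\rceil$ bits. Let $T^\star$ be the least number of slots in which all nodes can output $x^\star$ with probability at least $2/3$, for all binary data. With asymmetric failures,

$$\Omega(D+\Delta/B)\ \le\ T^\star\ \le\ O\big((D+\Delta/B)\log^2N\big).$$

With symmetric failures, $T^\star=O(D\log N)$.

*Proof.* Theorem 2 gives the upper bounds. Every datum must influence every estimate, so $T^\star\ge D$. Theorem 4–3, applied at a node of degree $\Delta$, gives $T^\star=\Omega(\Delta/B)$. ∎

## VII. Conclusion

The storage gap between **AL–BG** and the loss-resilient algorithms of [1] cannot be removed on networks with bottlenecks. In the slotted model, a fusion center with $B$ bits cannot asymptotically improve on plain averaging while $T=o(d/B^2)$. It cannot be exact before $T=\Omega(d/B)$. Linear algorithms with periodic coefficients need $\chi(G)$ vectors at some node, and $\lceil\chi(G)\rceil+2$ per node suffice for the costs (2). Neither obstruction occurs with symmetric failures.

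Three questions remain open. Our error bound is not shown to be tight for $d/B^2\ll T\ll d/B$. For link uncertainty larger than $1/(TB)$, Theorem 5 still gives a lower bound, but we have no matching algorithm. Finally, Theorems 4, 5, and 8 do not cover the per-link clocks of **AL–G**, under which a node transmits $d$ times per unit time. In that model, we have a lower bound only for linear algorithms.

## Appendix

**Proof of Theorem 8.** We may assume $T\le d$. Put $r=\lceil\sqrt{\ln d}\,\rceil$ and $J=\lceil(100d^2)^{1/r}\rceil$. Cut $[0,T]$ at the multiples of $1/J$, which gives at most $2TJ$ cells.

A given leaf ticks more than $r$ times in a given cell with probability at most $J^{-(r+1)}/2$. So the probability that this happens anywhere is at most $dTJ^{-r}\le0.01$. By Markov's inequality, the center ticks more than $100T$ times with probability at most $0.01$.

Condition on tick times for which neither event occurs. Condition also on the shared random string and on the outcomes of the center's transmissions. Cut the cells further at the center's ticks, obtaining $K\le102TJ$ intervals.

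Let $\tau_s$ be the center's state at the end of interval $s$. Let $\omega_{s,a}$ list the outcomes of leaf $a$'s transmissions in that interval, with $0$ meaning that none is delivered. The center does not transmit inside an interval. Hence the reduction of Section IV applies, with $q=(1-p)^r$.

Repeat the proof of Theorem 4–3, now with $y=204\,TJB/(dq^2)$. The excluded tick times add at most $0.04$ to the right side of (11). This gives $y\ge1/50$. Both $J$ and $q^{-2}$ are at most $e^{O(\sqrt{\ln d})}$, and the theorem follows. ∎

## References

[1] D. Jakovetić, J. Xavier, and J. M. F. Moura, "Cooperative convex optimization in networked systems: Augmented Lagrangian algorithms with directed gossip communication," *IEEE Trans. Signal Process.*, 2011. arXiv:1007.3706.

[2] C. N. Hadjicostis, N. H. Vaidya, and A. D. Domínguez-García, "Robust distributed average consensus via exchange of running sums," *IEEE Trans. Autom. Control*, 2016.

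[3] N. Bastianello, R. Carli, L. Schenato, and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," *IEEE Trans. Autom. Control*, 2021.

[4] G. Carnevale, N. Bastianello, G. Notarstefano, and R. Carli, "ADMM-tracking gradient for distributed optimization over asynchronous and unreliable networks," arXiv:2309.14142.

[5] I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, "Self-healing first-order distributed optimization with packet loss," arXiv:2308.07246.

[6] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[7] F. Fagnani and S. Zampieri, "Average consensus with packet drop communication," *SIAM J. Control Optim.*, 2009.

[8] B. Gerencsér and J. M. Hendrickx, "Push-sum with transmission failures," *IEEE Trans. Autom. Control*, 2019.

[9] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

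[10] J. M. Hendrickx and J. N. Tsitsiklis, "Fundamental limitations for anonymous distributed systems with broadcast communications," *Allerton Conf.*, 2015.

[11] F. Kuhn and R. Oshman, "The complexity of data aggregation in directed networks," *DISC*, 2011.

[12] B. Chen, H. Yu, Y. Zhao, and P. B. Gibbons, "The cost of fault tolerance in multi-party communication complexity," *J. ACM*, 2014.

[13] R. Raz and W. Zhan, "The random-query model and the memory-bounded coupon collector," *ITCS*, 2020.

[14] I. Dinur, "Time-space lower bounds for bounded-error computation in the random-query model," *SODA*, 2024.

[15] M. Crouch, A. McGregor, G. Valiant, and D. P. Woodruff, "Stochastic streams: Sample complexity vs. space complexity," *ESA*, 2016.

[16] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," *NIPS*, 2014.

[17] U. Girish, M. Sinha, A. Tal, and K. Wu, "Fourier growth of communication protocols for XOR functions," *FOCS*, 2023.

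[18] J. L. Hodges and E. L. Lehmann, "Some applications of the Cramér–Rao inequality," *Proc. Second Berkeley Symp.*, 1951.

[19] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econ. Theory*, 1974.

[20] R. Ravi, "Rapid rumor ramification: Approximating the minimum broadcast time," *FOCS*, 1994.

[21] S. Win, "On a connection between the existence of $k$-trees and the toughness of a graph," *Graphs Combin.*, 1989.
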